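\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\Tr{{\rm Tr}}
\def\Re{{\rm Re}\,}
\def\Im{{\rm Im}\,}
\def\diag{{\rm diag}}
\def\bE{{\bf E}}
\def\mR{{\mathbb R}}
\def\mC{{\mathbb C}}
\def\mM{{\mathbb M}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cL{{\mathcal L}}
\def\cR{{\mathcal R}}
\def\cV{{\mathcal V}}
\def\cX{{\mathcal X}}
\def\cZ{{\mathcal Z}}
\def\fH{{\mathfrak H}}
\def\fF{{\mathfrak F}}
\def\wt{\widetilde}
\def\wh{\widehat}
\def\mle{\preccurlyeq}
\def\mge{\succcurlyeq}

\begin{document}

\title{An information state for finite-horizon coherent quantum LQG control with controllers of unrestricted order}
\author{Claude}
\date{Autonomous unpublished manuscript}
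\maketitle

\begin{abstract}
This paper addresses the coherent quantum Linear Quadratic Gaussian (CQLQG) control problem on a bounded time interval, with a running cost and a control penalty, when neither the order of the controller nor the number of its noise channels is prescribed. The plant is a physically realizable linear quantum system with Lipschitz continuous coefficients and vacuum noises. We identify an information state for this measurement-free problem. It is a positive matrix-valued measure on $[-1,1]$, whose matrix size is the plant dimension however large the controller is. Under any controller with mean square continuous signals, linear or not, the measure obeys a Lyapunov equation and a one-parameter family of Riccati differential inequalities. For zero-mean Gaussian initial states, these relations are sharp: linear controllers of finite order match or improve on any of their solutions to arbitrary accuracy. The CQLQG problem is thereby reduced exactly to a convex optimal control problem whose constraints are local in time. The minimum cost depends on the Gaussian initial state only through the measure, and no coarser statistic has this property for all plants. The cost is continuously differentiable in the initial covariance matrix wherever the uncertainty relation is strict. The main tool is an elimination lemma for physically realizable controllers which is valid at every fixed order.
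\end{abstract}

\section{Introduction}

Dynamic programming for a partially observed system relies on an information state, that is, a summary of the past which evolves recursively and determines the best achievable future cost. If a quantum plant is monitored by a measuring device, this summary is the conditional density operator, which leads to quantum versions of the Kalman filter and the separation principle \cite{BH,EB}. In coherent feedback, the output field of the plant drives another quantum system without being measured, and there is no record to condition on. Moreover, since quantum information cannot be copied, a controller which acts on the plant may have to release part of what it has stored. James \cite{J} asked what concept could serve as an information state in this situation, and noted that none was known for coherent $\mathcal H_\infty$ control.

A basic test case is the Coherent Quantum Linear Quadratic Gaussian (CQLQG) problem \cite{NJP}. The plant is governed by linear quantum stochastic differential equations (QSDEs) \cite{HP}, and a mean square cost is minimized over controllers subject to the quadratic constraints of physical realizability (PR) \cite{JNP}. This problem has been approached through rank constrained matrix inequalities \cite{NJP}, first-order optimality conditions \cite{VP13,VP22}, a linear fractional parameterization \cite{SP} and homotopy \cite{VP20}. These methods provide suboptimal controllers or necessary conditions of optimality.

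Vladimirov and Petersen \cite{VP11} applied dynamic programming to the finite-horizon version of the problem, with a controller of the same order as the plant and the closed-loop covariance matrix as the state. Assuming smoothness of the minimum cost function, they derived a Hamilton-Jacobi equation and showed that this function depends only on certain symplectic invariants of the covariance matrix. They suggested that a nonlinear change of variables, and the PR property of the plant itself, could lead further.

In the present paper, both suggestions are pursued for controllers of unrestricted order. We replace the closed-loop covariance matrix, whose size grows with the controller, by a matrix-valued spectral measure of the plant variables. The total mass of this measure is the plant covariance matrix. Its Stieltjes transform is a family of quantum Fisher information matrices, which quantify how well the plant and the controller together resolve a displacement of the plant. Both quantities are \emph{linear} in the measure. For PR plants with Lipschitz continuous coefficients and vacuum noises, we prove the following.
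\begin{itemize}
\item Under any coherent controller with mean square continuous signals, the measure satisfies a Lyapunov equation and a family of Riccati inequalities. One of their terms is the loss of information through the actuator channel (Theorem~\ref{th:nec}).
\item At any fixed order, with sufficiently many controller noise channels, strict versions of these inequalities are equivalent to solvability of the strict closed-loop Lyapunov inequality by a PR controller (Theorem~\ref{th:elim}).
\item For zero-mean Gaussian initial states, any solution of the inequalities is matched or improved on, to arbitrary accuracy, by linear controllers of finite order (Theorem~\ref{th:suf}). The free-order CQLQG problem is therefore a convex optimal control problem for the measure. Its minimum is attained in the class of measures if the control penalty is nonsingular, and the minimum cost function is continuously differentiable in the interior of its domain (Theorem~\ref{th:V}).
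\item Two such initial states have equal minimum costs in all problems, with one auxiliary plant mode allowed, if and only if their measures coincide (Theorem~\ref{th:min}).
\end{itemize}
We do not solve the problem with a prescribed controller order, in which the measure is subject to an additional rank constraint.

Several ingredients are known. The measure is built from Holevo's commutation operator \cite{H}. The Fisher informations belong to Petz's class of monotone metrics \cite{Petz}, and Yamagata \cite{Y} related this particular family to the Holevo bound. Yamaguchi and Tajima \cite{YT} recently proved that the family characterizes convertibility between Gaussian shift models; a related one-vector statement is Ameur's theorem on Hilbert couples \cite{A}. These static results are the closest predecessors of Lemma~\ref{lem:elim} and Theorem~\ref{th:min}. The derivation of Fisher information inequalities from data processing follows the pattern of the quantum Stam inequalities \cite{DT,KS}. Elimination of controller matrices, and the joint use of blocks of a matrix and of its inverse, are familiar from classical control \cite{GA,SGC}. What is added here is the exact dynamics of the Fisher informations in a feedback loop, and the parameterization which makes these dynamics convex.

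The material is arranged as follows. Sections~\ref{sec:plant}--\ref{sec:problem} describe the plant, the controllers and the control problem. Section~\ref{sec:state} introduces the information state, and Section~\ref{sec:ric} derives its Riccati inequalities. Section~\ref{sec:elim} eliminates the controller matrices and states the converse result. Sections~\ref{sec:V} and~\ref{sec:min} discuss the minimum cost function and minimality of the information state. Section~\ref{sec:conc} makes concluding remarks. Two proofs are given in the appendices.

\section{Physically realizable quantum plant}\label{sec:plant}

Throughout the paper,
\[
J:=I\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
\Omega_z:=I+izJ,\qquad -1\leqslant z\leqslant 1,
\]
with the even order of these matrices determined by the context. Note that $\Omega_z\succ0$ for $|z|<1$. The complex conjugate transpose of a matrix is denoted by $(\cdot)^*$ and the adjoint of an operator by $(\cdot)^\dagger$. The time argument of the coefficients is usually omitted.

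The plant has a vector $x_t$ of $n$ self-adjoint variables with canonical commutation relations (CCRs) $[x_t,x_t^\rT]=2iJ$, and is governed by
\begin{equation}\label{plant}
\rd x_t=Ax_t\rd t+B\rd w_t+\wt B\rd\wt w_t+E\rd\eta_t,\qquad
\rd y_t=Cx_t\rd t+\rd w_t .
\end{equation}
Here, $\eta_t$ is the $p$-dimensional controller output, and $w_t$, $\wt w_t$ are independent quantum Wiener processes in the vacuum state, with Ito matrix $\Omega_1$. All fields have even dimensions. The real matrices $A,B,\wt B,C,E$ are assumed to be Lipschitz continuous on $[0,T]$ and to satisfy the PR conditions
\begin{equation}\label{PRplant}
AJ+JA^\rT+BJB^\rT+\wt BJ\wt B^\rT+EJE^\rT=0,\qquad CJ+JB^\rT=0 .
\end{equation}
These are standing assumptions. Our normalization of the noises and the form of the feedthrough terms follow \cite{VP22}. The controller receives $y_t$, while the other two output fields of the plant,
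\begin{equation}\label{lost}
\rd\wt y_t=J\wt B^\rT Jx_t\rd t+\rd\wt w_t,\qquad
\rd\wt\eta_t=JE^\rT Jx_t\rd t+\rd\eta_t ,
\end{equation}
are lost to the environment.

\section{Coherent quantum controllers}\label{sec:cont}

A \emph{linear controller} of even order $\nu$ has variables $\xi_t$ with $[\xi_t,\xi_t^\rT]=2iJ$ and is governed by
\begin{equation}\label{cont}
\rd\xi_t=a\xi_t\rd t+b\rd\omega_t+\wt b\rd\wt\omega_t+e\rd y_t,\qquad
\rd\eta_t=\zeta_t\rd t+\rd\omega_t,\qquad \zeta_t:=c\xi_t .
\end{equation}
Its vacuum noises $\omega_t$, $\wt\omega_t$ are independent of each other and of the plant noises, and the dimension of $\wt\omega_t$ is arbitrary. The coefficients are real continuous functions of time satisfying the PR conditions
\begin{equation}\label{PRcont}
aJ+Ja^\rT+bJb^\rT+\wt bJ\wt b^\rT+eJe^\rT=0,\qquad b=Jc^\rT J .
\end{equation}
The real covariance matrix of the vector $\cX_t:=(x_t,\xi_t)$ evolves according to
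\begin{equation}\label{lyap}
\dot P_t=\cA P_t+P_t\cA^\rT+\cB\cB^\rT,\qquad
\cA:=\begin{bmatrix}A&Ec\\ eC&a\end{bmatrix},\quad
\cB:=\begin{bmatrix}B&\wt B&E&0\\ e&0&b&\wt b\end{bmatrix}.
\end{equation}

The lower bounds will be proved for a wider class. Let $\fH_p$ be the Hilbert space of the plant. Let $\fF$ be a Fock space in the vacuum state which carries $w,\wt w,\omega$ and any further controller noises, and let $\fF_{s,t}$ be its tensor factor for the time interval $[s,t]$.

\begin{definition}\label{def:cont}
A \emph{coherent controller} consists of a separable Hilbert space $\fH_c$, a vector $\wh\zeta_t$ of $p$ self-adjoint operators on $\fH_c$, and a strongly continuous family of unitary operators $U_t$ on $\fH_p\otimes\fH_c\otimes\fF$, with $U_0=I$, such that:
\begin{itemize}
\item[(i)] $U_tU_s^\dagger$ acts only on $\fH_p\otimes\fH_c\otimes\fF_{s,t}$ for $s\leqslant t$;
\item[(ii)] the processes $x_t:=U_t^\dagger x_0U_t$ and $\zeta_t:=U_t^\dagger\wh\zeta_tU_t$ have finite second moments and are mean square continuous;
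\item[(iii)] the processes $x_t$, $\wt y_t:=U_t^\dagger\wt w_tU_t$ and $\wt\eta_t:=U_t^\dagger\omega_tU_t$ satisfy their equations in (\ref{plant}), (\ref{lost}) in the mean square sense, with $\rd\eta_t=\zeta_t\rd t+\rd\omega_t$.
\end{itemize}
\end{definition}

The relations in (iii) are those given by the series product \cite{GJ} when $w$ passes through the plant and then the controller, and $\omega$ passes through them in the opposite order. They do not restrict the Hamiltonian or the coupling operators of the controller. The class thus contains the linear controllers, and also the nonlinear ones for which this interconnection is well posed and (ii) holds.

\section{Coherent quantum LQG control problem}\label{sec:problem}

Initially, the plant may be correlated with a quantum memory which belongs to the controller. The memory has a finite (possibly empty) vector $\xi^{\rm in}$ of canonical variables. The state of $(x_0,\xi^{\rm in})$ is assumed to be zero-mean Gaussian, with a real covariance matrix
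\[
P=\begin{bmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{bmatrix},\qquad P+iJ\mge0 .
\]
Since the size of the controller is free, it is \emph{initialized} by applying a quantum channel to the memory. For a linear controller, this channel is required to have the form
\begin{equation}\label{init}
\xi_0=\tau\xi^{\rm in}+L\upsilon,\qquad \tau J\tau^\rT+LJL^\rT=J,
\end{equation}
where $\tau$, $L$ are real matrices and $\upsilon$ consists of auxiliary canonical variables in the vacuum state.

Let $\cZ_t:=Fx_t+G\zeta_t$, where $F$ and $G$ are continuous real matrix-valued functions. The CQLQG problem is to minimize
\begin{equation}\label{cost}
\cE:=\int_0^T\bE(\cZ_t^\rT\cZ_t)\rd t
=\int_0^T\Tr\big([F\ \ G]\,\Gamma_t\,[F\ \ G]^\rT\big)\rd t,\qquad
\Gamma_t:=\Re\bE(\chi_t\chi_t^\rT),
\end{equation}
where $\chi_t:=(x_t,\zeta_t)$. The \emph{minimum cost function} $V(P)$ is the infimum of $\cE$ over all coherent controllers and their initializations.

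\section{Information state}\label{sec:state}

For a density operator $\rho$, let $L^2(\rho)$ be the Hilbert space obtained by completing the bounded operators with respect to
\[
\langle X,X'\rangle_\rho:=\tfrac12\bE(X^\dagger X'+X'X^\dagger).
\]
It contains the self-adjoint operators with finite second moments \cite[Ch.~II]{H}. Since $\langle X,X\rangle_\rho\pm\frac12\bE[X^\dagger,X]\geqslant0$, there is a self-adjoint contraction $\cD$ on $L^2(\rho)$ such that
\[
\langle X,\cD X'\rangle_\rho=\tfrac12\bE[X^\dagger,X'].
\]
Up to a scalar factor, this is Holevo's commutation operator. It satisfies $(\cD X)^\dagger=-\cD(X^\dagger)$.

For a plant-controller state $\rho$ and the vector $\chi=(x,\zeta)$, the spectral measure of $\cD$ defines a positive semi-definite matrix-valued measure of order $n+p$ on $[-1,1]$:
\begin{equation}\label{M}
M(\Delta):=\big(\langle\chi_j,{\bf 1}_\Delta(\cD)\chi_k\rangle_\rho\big)_{j,k}
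=\begin{bmatrix}M^{11}(\Delta)&M^{12}(\Delta)\\M^{21}(\Delta)&M^{22}(\Delta)\end{bmatrix}.
\end{equation}
We call its plant block $\mu:=M^{11}$ the \emph{information state}. Although $\mu$ is of order $n$, it depends on the joint state of the plant and the controller. The other blocks of $M$ will play the role of control. The symmetry of $\cD$, the CCRs and the commutativity of $x$ with $\zeta$ imply that
\begin{equation}\label{moments}
M(-\Delta)=\overline{M(\Delta)},\qquad
\int\lambda M^{11}(\rd\lambda)=iJ,\qquad \int\lambda M^{12}(\rd\lambda)=0 .
\end{equation}
Let $\mM$ be the convex set of finite positive semi-definite measures on $[-1,1]$ satisfying (\ref{moments}). With any $M\in\mM$ and $|z|<1$, we associate the matrices
\begin{align}
\Gamma&:=M([-1,1]),&
\Phi(z)&:=\int\frac{\lambda^2}{1+z\lambda}M(\rd\lambda),\label{Phi}\\
Y(z)&:=J\Phi^{11}(z)J^\rT,&
\beta(z)&:=Y(z)E+J\Phi^{12}(z)J ,\label{Ybeta}
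\end{align}
all of which are linear in $M$. For the measure (\ref{M}), $\Gamma$ is the matrix in (\ref{cost}), and $Y(z)$ is a quantum Fisher information matrix for displacements of the plant. It corresponds to the symmetric logarithmic derivative at $z=0$ and to the one-sided ones as $z\to\pm1$; see \cite{Y}. The Taylor coefficients of $\Phi^{11}$ give all the moments of $\mu$ of order at least two. Hence, $\mu$ and the pair $(\Gamma^{11},Y)$ determine each other.

The matrix $\Phi(z)$ is the Gram matrix of $\chi$ for the seminorm
\begin{equation}\label{var}
\|X\|_{z,\rho}^2:=\Big\langle X,\frac{\cD^2}{I+z\cD}X\Big\rangle_\rho
=\sup_O\Big(\Re\bE[O^\dagger,X]-\frac{1+z}2\bE(O^\dagger O)-\frac{1-z}2\bE(OO^\dagger)\Big),
\end{equation}
where $O$ ranges over bounded operators. The second equality holds because the expression being maximized is $2\Re\langle O,\cD X\rangle_\rho-\langle O,(I+z\cD)O\rangle_\rho$. Also,
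\begin{equation}\label{bound}
\|X\|_{z,\rho}^2\leqslant\langle X,X\rangle_\rho/(1-|z|).
\end{equation}

\begin{lemma}\label{lem:dp}
Suppose $\rho$ is a bipartite state with reduced states $\rho_1$, $\rho_2$, and $X_j\in L^2(\rho_j)$. Then $\|X_1\|_{z,\rho_1}\leqslant\|X_1+X_2\|_{z,\rho}$. If $\rho=\rho_1\otimes\rho_2$, then $\|X_1+X_2\|_{z,\rho}^2=\|X_1\|_{z,\rho_1}^2+\|X_2\|_{z,\rho_2}^2$.
\end{lemma}
\begin{proof}
The inequality is obtained by restricting the supremum in (\ref{var}) to operators on the first factor, which commute with $X_2$. For a product state, evaluation of $\langle O_1\otimes O_2,\cD X_j\rangle_\rho$ shows that $\cD$ preserves $L^2(\rho_j)$ and acts there as the commutation operator of $\rho_j$. Since $\cD$ annihilates constants, we may assume that $\bE X_2=0$. Then $X_2$ is orthogonal to $L^2(\rho_1)$, and the equality follows.
\end{proof}

In a zero-mean Gaussian state of canonical variables $\cX$ with covariance matrix $P$, the span of these variables is invariant under $\cD$ \cite[Ch.~V]{H}. Therefore,
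\begin{equation}\label{gauss}
\cD(f^\rT\cX)=(iP^{-1}Jf)^\rT\cX,\qquad
\|f^\rT\cX\|_{z,\rho}^2=f^*J^\rT(P+izJ)^{-1}Jf
\end{equation}
for any complex vector $f$. We denote the measure (\ref{M}) for such a state and $\zeta=c\xi$ by $M(P,c)$. With $S:=P+izJ$ and $b=Jc^\rT J$, the matrices (\ref{Ybeta}) for this measure are
\begin{equation}\label{YP}
Y(z)=(S^{-1})_{11}=:Y_P(z),\qquad \beta(z)=(S^{-1})_{11}E+(S^{-1})_{12}b .
\end{equation}
If the controller has the order of the plant and $\det P_{12}\ne0$, then
\[
Y_P(z)^{-1}=P_{11}+izJ-\big((P_{12}P_{22}^{-1}P_{21})^{-1}-iz(P_{12}JP_{21})^{-1}\big)^{-1},
\]
so that, in this case, $\mu$ is equivalent to the symplectic invariants of \cite[Theorem~1]{VP11}.

\section{Riccati inequalities for the information state}\label{sec:ric}

Let $\wh A:=A-BC$. For a measure $M_t\in\mM$, define
\begin{align}
\cL_t&:=A\Gamma_t^{11}+\Gamma_t^{11}A^\rT+E\Gamma_t^{21}+\Gamma_t^{12}E^\rT+BB^\rT+\wt B\wt B^\rT+EE^\rT,\label{L}\\
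\cR_t(z)&:=Y_t\wh A+\wh A^\rT Y_t+Y_t\wt B\Omega_z\wt B^\rT Y_t+\beta_t\Omega_z\beta_t^*,\label{R}
\end{align}
where $Y_t$ and $\beta_t$ are evaluated at $z$. The matrix $\cL_t$ is affine in $M_t$, and $\cR_t(z)$ is convex in $M_t$ in the sense of the positive semi-definite order.

\begin{definition}\label{def:adm}
A weakly measurable path $[0,T]\ni t\mapsto M_t\in\mM$, with $\Gamma_t$ integrable and $\Gamma_t^{11}$ absolutely continuous, is \emph{admissible} for initial data $(\Gamma^{\rm in},Y^{\rm in})$ if
\begin{align}
\dot\Gamma_t^{11}&\mge\cL_t,&\Gamma_0^{11}&\mge\Gamma^{\rm in},\label{A1}\\
\dot Y_t(z)+\cR_t(z)&\mle C^\rT\Omega_z^{-1}C,& Y_0(z)&\mle Y^{\rm in}(z),\qquad -1<z<1 .\label{A2}
\end{align}
The inequalities (\ref{A2}) are understood in the weak sense: for any $C^1$ function $\varphi\geqslant0$ with $\varphi(T)=0$,
\begin{equation}\label{weak}
\int_0^T\big(\varphi\,(\cR_t(z)-C^\rT\Omega_z^{-1}C)-\dot\varphi\,Y_t(z)\big)\rd t\mle\varphi(0)Y^{\rm in}(z).
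\end{equation}
\end{definition}

The integral exists because $Y_t(z)$ is bounded in $t$ and $\|\Phi^{12}\|^2\leqslant\|\Phi^{11}\|\|\Phi^{22}\|$. The admissible paths, together with their initial data, form a convex set.

Apart from the last term of (\ref{R}), the relation (\ref{A2}) is the Riccati inequality of a Kalman filter in information form, for a complex noise intensity $\Omega_z$. The last term is the loss of information through the actuator channel. It depends on the control, and it is this dependence that couples filtering with control.

\begin{theorem}\label{th:nec}
Suppose the PR plant (\ref{plant}) is connected to a coherent controller in the sense of Definition~\ref{def:cont}, with an arbitrary initial plant-controller state. Then the measures $M_t$ of $\chi_t$ in (\ref{M}) form an admissible path for the initial data $(\Gamma_0^{11},Y_0)$, with equalities in (\ref{A1}). If the controller is initialized as in Section~\ref{sec:problem}, then $\Gamma_0^{11}=P_{11}$ and $Y_0\mle Y_P$.
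\end{theorem}
\begin{proof}
By (\ref{var}), the quadratic forms of $\Phi_t(z)$ are suprema of continuous functions of $t$. Hence, the moments of $M_t$ are measurable in $t$, and the path is weakly measurable.

Fix $|z|<1$ and times $s<t=s+\delta$, and let $\Delta$ denote the increment over $[s,t]$. For complex vectors $f,u,v$, consider
\[
X:=f^\rT x_t+(u-\wt B^\rT f)^\rT\Delta\wt y+(v-E^\rT f)^\rT\Delta\wt\eta ,
\]
where the coefficients are evaluated at time $s$. This is a variable of the system on $\fH_p\otimes\fH_c\otimes\fF_{s,t}$, which evolves unitarily over $[s,t]$. The seminorm $\|X\|_z$ for this system can therefore be computed either after or before the interaction.

After the interaction, $f^\rT x_t$ belongs to the plant-controller factor, and the output increments belong to the field factor. By the first part of Lemma~\ref{lem:dp},
\begin{equation}\label{after}
f^*\Phi_t^{11}(z)f\leqslant\|X\|_z^2 .
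\end{equation}
On the other hand, (\ref{plant}) and (\ref{lost}) yield
\begin{equation}\label{expand}
X=(f+\delta g)^\rT x_s+\delta v^\rT\zeta_s+f^\rT B\Delta w+u^\rT\Delta\wt w+v^\rT\Delta\omega+o(\delta),
\end{equation}
where, in view of the PR conditions (\ref{PRplant}),
\[
g:=A^\rT f+J\wt BJ(u-\wt B^\rT f)+JEJ(v-E^\rT f)=J(\wh AJf+\wt BJu+EJv).
\]
The remainder in (\ref{expand}) is measured in the $L^2$ norm. It is uniform in $s$ and in bounded $f,u,v$, since the coefficients are Lipschitz and $\chi_t$ is uniformly mean square continuous. By (\ref{bound}), it contributes $o(\delta)$ to $\|X\|_z^2$.

Before the interaction, the field on $\fF_{s,t}$ is in the vacuum state and independent of the plant and the controller. We apply the second part of Lemma~\ref{lem:dp}, together with (\ref{gauss}) for the field increments divided by $\sqrt\delta$. With $h:=Jf$, $u':=Ju$, $v':=Jv$ and $JB^\rT f=-Ch$, this gives
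\begin{align*}
\|X\|_z^2={}&h^*Y_sh-2\delta\,\Re h^*(Y_s\wh Ah+Y_s\wt Bu'+\beta_sv')\\
&+\delta\big(h^*C^\rT\Omega_z^{-1}Ch+u'^*\Omega_z^{-1}u'+v'^*\Omega_z^{-1}v'\big)+o(\delta).
\end{align*}
Now choose $u'=\Omega_z\wt B^\rT Y_sh$ and $v'=\Omega_z\beta_s^*h$, which are bounded in $s$. Since the left-hand side of (\ref{after}) is $h^*Y_th$, we obtain
\begin{equation}\label{dini}
Y_{s+\delta}-Y_s\mle\delta\big(C^\rT\Omega_z^{-1}C-\cR_s(z)\big)+o(\delta)I
\end{equation}
uniformly in $s$. In particular, $Y_s\mle Y_0+O(s)I$. Multiplying (\ref{dini}) by $\varphi(s)/\delta$, integrating over $[0,T-\delta]$, moving the difference onto $\varphi$ and letting $\delta\to0$, we arrive at (\ref{weak}) with $Y^{\rm in}=Y_0$.

The equality $\dot\Gamma_t^{11}=\cL_t$ follows by taking the ordinary $L^2$ norm in (\ref{expand}) with $u=\wt B^\rT f$ and $v=E^\rT f$. Finally, a channel on the memory amounts to attaching an independent system, applying a unitary operator which does not involve the plant, and discarding a subsystem. It preserves $P_{11}$ and, by Lemma~\ref{lem:dp}, cannot increase $Y$.
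\end{proof}

\section{Elimination of controller matrices}\label{sec:elim}

We will repeatedly use the fact that any positive definite Hermitian matrix $N$ of order $\ell$ can be factorized as
\begin{equation}\label{factor}
N=L\Omega_1L^\rT,\qquad L\in\mR^{\ell\times2\ell},
\end{equation}
with $L$ depending smoothly on $N$. Such an $L$ is obtained by replacing each column $r$ of $\sqrt N$ with the pair of columns $\Re r$, $-\Im r$.

The next lemma produces one real matrix of gains from complex gains which may be chosen separately for every $z$ and every test vector. Let $H(z)=H'+izH''$, where $H'$ is real symmetric and $H''$ is real antisymmetric. These matrices are split into blocks $H_{jk}$ of sizes $n$, $\nu$, $m$. For $g\in\mC^{\nu\times m}$, put
\begin{equation}\label{Psi}
\Psi(z,g):=\begin{bmatrix}I&0&0\\0&I&g\end{bmatrix}H(z)\begin{bmatrix}I&0&0\\0&I&g\end{bmatrix}^* .
\end{equation}

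\begin{lemma}\label{lem:elim}
Suppose the first block row of $H''$ is zero, $H_{11}\prec0$ and $H_{33}(1)\mge0$. Also, suppose that for any $z\in[-1,1]$, $u\in\mC^n$ and nonzero $v\in\mC^\nu$, there is $k\in\mC^m$ such that the Hermitian form of $H(z)$ is negative at $(u,v,k)$. Then there exist $g\in\mR^{\nu\times m}$ and $L\in\mR^{\nu\times2\nu}$ for which the matrix
\begin{equation}\label{realneg}
\Psi(1,g)+\diag(0,L\Omega_1L^\rT)
\end{equation}
is real and negative definite. If $H$ depends continuously on $t\in[0,T]$, then $g$ and $L$ can be chosen continuous in $t$.
\end{lemma}

The proof is given in Appendix~\ref{app:elim}. The lemma allows the matrices $a$, $e$, $\wt b$ and the quadratic PR constraint to be removed from the problem at any given controller order.

\begin{theorem}\label{th:elim}
Suppose $P_t$ is a $C^1$ path of real symmetric matrices of order $n+\nu$ with $P_t+iJ\succ0$, and $c_t\in\mR^{p\times\nu}$ is continuous on $[0,T]$. Then, for the PR plant (\ref{plant}), the following are equivalent.
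\begin{itemize}
\item[(a)] There is a linear controller of order $\nu$ with output matrix $c_t$ such that, on $[0,T]$,
\begin{equation}\label{super}
\dot P_t\succ\cA P_t+P_t\cA^\rT+\cB\cB^\rT .
\end{equation}
\item[(b)] For some $\gamma>0$, the measures $M(P_t,c_t)$ satisfy
\[
\dot\Gamma_t^{11}\mge\cL_t+\gamma I,\qquad
\dot Y_t(z)+\cR_t(z)+\gamma I\mle C^\rT\Omega_z^{-1}C,\qquad 0\leqslant t\leqslant T,\quad|z|<1 .
\]
\end{itemize}
In (a), a noise $\wt\omega$ of dimension $2\nu$ is sufficient.
\end{theorem}
\begin{proof}
Let $S:=P_t+izJ$, $b:=Jc^\rT J$, and let $\cB_0$ be the matrix $\cB$ without its last block column. For complex $g:=[a\ \ e]$, the matrix
\[
\Psi(z,g):=\cA S+S\cA^*+\cB_0\Omega_z\cB_0^*-\dot P_t
\]
has the form (\ref{Psi}), with
\[
H_{11}=\cL_t-\dot\Gamma_t^{11},\qquad
[H_{31}\ \ H_{32}]=\begin{bmatrix}S_{21}&S_{22}\\ CS_{11}+\Omega_zB^\rT&CS_{12}\end{bmatrix},\qquad
H_{33}=\diag(0,\Omega_z).
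\]
The blocks $H_{11}$ and $H_{31}$ are real by (\ref{PRplant}). The block $H_{12}$ is real because its imaginary part is $zE(cJ+Jb^\rT)=0$. Thus, the first block row of $H''$ vanishes.

Consider the Hermitian form of $H(z)$ at $(q,k_1,k_2)$, where $q=(u,v)$, and $k_1$, $k_2$ stand for $a^*v$, $e^*v$. The vector $k_1$ enters only through $2\Re(k_1^*[0\ \ I]Sq)$. Hence, the form is unbounded below in $k_1$ unless $Sq=(h,0)$ for some $h\in\mC^n$. In the latter case, (\ref{YP}) implies that
\[
u=Y_th,\qquad E^\rT u+b^\rT v=\beta_t^*h,\qquad q^*\dot P_tq=-h^*\dot Y_th ,
\]
and the form is equal to
\begin{equation}\label{form}
h^*(\dot Y_t+\cR_t(z))h+2\Re(k^*Ch)+k^*\Omega_zk,\qquad k:=k_2+B^\rT u .
\end{equation}
For $|z|<1$, the infimum of the last two terms over $k$ is $-h^*C^\rT\Omega_z^{-1}Ch$. Diagonalization of $iJ$ shows that, at $z=\pm1$, the infimum is the limit of this expression, possibly $-\infty$. The first term of (\ref{form}) is continuous on $[-1,1]$, since $S\succ0$ there.

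If (b) holds, the assumptions of Lemma~\ref{lem:elim} are therefore satisfied. The lemma provides real continuous $a$, $e$ and $\wt b:=L$. The vanishing of the imaginary part of (\ref{realneg}) is the first PR condition in (\ref{PRcont}), and the negative definiteness of its real part is (\ref{super}).

Conversely, if (a) holds, then the PR conditions imply that
\[
\Psi(z,[a\ \ e])\mle\cA P_t+P_t\cA^\rT+\cB\cB^\rT-\dot P_t\mle-\gamma'I
\]
for some $\gamma'>0$ and all $t$, $z$. The first diagonal block gives the first inequality in (b). Evaluation at $q=S^{-1}(h,0)$, with $|q|\geqslant|h|/\|S\|$, gives the second one in view of (\ref{form}).
\end{proof}

By comparison with (\ref{lyap}), a solution of (\ref{super}) bounds the closed-loop covariance matrix from above whenever it does so initially. Combining this with an approximation of measures, we obtain the converse of Theorem~\ref{th:nec}. Here, $(\cdot)_+$ is the positive part of a Hermitian matrix.

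\begin{theorem}\label{th:suf}
Suppose the PR plant (\ref{plant}) and the memory are initially in the zero-mean Gaussian state with covariance matrix $P$, and $M_t$ is an admissible path for $(P_{11},Y_P)$. Then for any $\varepsilon\in(0,1)$, there is a linear controller of finite order, initialized by (\ref{init}), whose matrices $\Gamma_t^{\rm lin}$ and $Y_t^{\rm lin}$ satisfy
\[
\int_0^T\Tr(\Gamma_t^{\rm lin}-\Gamma_t)_+\rd t<\varepsilon,\qquad
\sup_{|z|\leqslant1-\varepsilon}\int_0^T\Tr\big(Y_t(z)-Y_t^{\rm lin}(z)\big)_+\rd t<\varepsilon .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:suf}. By Theorem~\ref{th:nec}, the result applies to the path of any nonlinear coherent controller. A single linear controller thus matches or improves on both its second moments and its Fisher informations over the whole time interval, with the accuracy stated.

\section{Minimum cost function}\label{sec:V}

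Let $\cV(\Gamma^{\rm in},Y^{\rm in})$ denote the infimum of the linear functional
\begin{equation}\label{convex}
\int_0^T\Tr\big([F\ \ G]\,M_t([-1,1])\,[F\ \ G]^\rT\big)\rd t
\end{equation}
over the paths admissible for $(\Gamma^{\rm in},Y^{\rm in})$. This is a convex optimal control problem with state $\mu_t$. The function $\cV$ is convex, nondecreasing in $\Gamma^{\rm in}$ and nonincreasing in $Y^{\rm in}$.

\begin{theorem}\label{th:V}
For the CQLQG problem of Section~\ref{sec:problem}, the following statements hold.
\begin{itemize}
\item[(a)] $V(P)=\cV(P_{11},Y_P)$, and this value is approached by linear controllers of finite order. In particular, $V(P)$ depends on $P$ only through the information state.
\item[(b)] If $G$ has full column rank on $[0,T]$, then the infimum of (\ref{convex}) for the data $(P_{11},Y_P)$ is attained. Every minimizer has the feedback form
\begin{equation}\label{feedback}
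M_t^{21}(\rd\lambda)=\kappa_t(\lambda)\mu_t(\rd\lambda),\qquad
M_t^{22}(\rd\lambda)=\kappa_t(\lambda)\mu_t(\rd\lambda)\kappa_t(\lambda)^*
\end{equation}
for almost all $t$, with a measurable $\mC^{p\times n}$-valued gain $\kappa$.
\item[(c)] For each size of the initial memory, $V$ is concave on the set $\{P:\ P+iJ\succ0\}$ and has a locally Lipschitz Frechet derivative there.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Theorem~\ref{th:nec} gives $V(P)\geqslant\cV(P_{11},Y_P)$. Theorem~\ref{th:suf} gives the opposite inequality using linear controllers only.

(b) Take the paths $M^{(j)}$ of a minimizing sequence of linear controllers. For them, (\ref{A1}) holds with equalities. If $\ell_t$ is the integrand in (\ref{convex}), then the rank condition implies that $\Tr\,\Gamma_t^{22}\leqslant{\rm const}\,(\Tr\,\Gamma_t^{11}+\ell_t)$. By (\ref{L}) and Gronwall's lemma, $\Gamma^{11}$ is bounded in $L^\infty$, $\Gamma^{22}$ in $L^1$ and $\Gamma^{12}$ in $L^2$, uniformly in $j$.

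Along a subsequence, the measures $M_t^{(j)}(\rd\lambda)\rd t$ therefore converge weakly on $[0,T]\times[-1,1]$. The $(1,1)$ block of the limit vanishes over Lebesgue null sets of times, and by positivity so does its $(1,2)$ block. Deleting the part which is singular in time thus affects only the $(2,2)$ block and does not increase the cost. The rest has the form $M_t(\rd\lambda)\rd t$. For each $|z|<1$, the functions $\Gamma^{12}$, $Y(z)$ and $\beta(z)$ of $M^{(j)}$ converge weakly in $L^2$ to those of $M$, and $\Gamma^{11}$ converges uniformly. The linear relations (\ref{moments}), (\ref{A1}) pass to the limit. So does (\ref{weak}), by weak lower semicontinuity of its quadratic terms. After a modification on a null set of times, $M$ is a minimizer.

Now let $\varrho$ be the density of any minimizer $M_t(\rd\lambda)\rd t$ with respect to its trace, and put $\kappa:=\varrho^{21}(\varrho^{11})^+$, using the Moore-Penrose inverse. By positivity, $\varrho^{21}=\kappa\varrho^{11}$ and $\varrho^{22}\mge\kappa\varrho^{11}\kappa^*$. Replacing $\varrho^{22}$ with $\kappa\varrho^{11}\kappa^*$ preserves admissibility. Since $G^\rT G\succ0$, it lowers the cost unless (\ref{feedback}) holds.

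(c) For a fixed linear controller and initialization (\ref{init}), the cost is affine in $P$. Hence, $V$ is concave by (a). Now regard $\cV$ as a function on the Banach space of pairs $(\Gamma^{\rm in},Y^{\rm in})$, with $Y^{\rm in}$ Hermitian and continuous on $[-1,1]$. The map $\psi(P):=(P_{11},Y_P)$ into this space is smooth where $P+iJ\succ0$. The path $M^\circ$ from Appendix~\ref{app:margin} is admissible for all data in a neighbourhood of $\psi(P)$. The nonnegative convex function $\cV$ is therefore bounded, and hence Lipschitz, near $\psi(P)$. For small symmetric matrices $N$, it follows that
\[
V(P+N)+V(P-N)\geqslant2\,\cV\Big(\frac{\psi(P+N)+\psi(P-N)}2\Big)\geqslant2V(P)-{\rm const}\,\|N\|^2
\]
locally uniformly in $P$. Thus, $V$ is both concave and locally semiconvex. Such a function is differentiable, with a locally Lipschitz derivative \cite[Corollary~3.3.8]{CS}.
\end{proof}

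The relation (\ref{feedback}) says that the optimal actuator signal is a linear feedback of the plant variables in each spectral component, with a gain which may depend on the component. Part (c) shows that differentiability in $P$, which is a hypothesis of the fixed-order theory in \cite{VP11}, holds automatically in the interior of the domain when the order is free.

\section{Minimality of the information state}\label{sec:min}

We will now show that no part of $\mu$ is redundant. By a \emph{test problem} we mean a CQLQG problem whose PR plant consists of the given variables $x$ and one more mode $r$, which is initially in the vacuum state and independent of the rest.

\begin{theorem}\label{th:min}
Suppose $P$ and $P'$ are the covariance matrices of two zero-mean Gaussian initial states with the same plant dimension and arbitrary finite memories. Then $V(P)\leqslant V(P')$ in all test problems if and only if
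\begin{equation}\label{order}
P_{11}\mle P'_{11},\qquad Y_P(z)\mge Y_{P'}(z)\quad\mbox{for all }|z|<1 .
\end{equation}
In particular, the minimum costs agree in all test problems if and only if the information states coincide.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{th:V}(a) and the monotonicity of $\cV$, since the extra mode appends the same diagonal blocks to both sets of initial data. For necessity, the first inequality in (\ref{order}) is obtained from plants with zero coefficients, $G=0$ and arbitrary $F$.

For the second inequality, we use the state transfer scheme of \cite{CZKM}. Let $T=2$, and let $\phi_t$ increase from $\delta$ to $\pi/2-\delta$ on $[0,1]$ and remain constant afterwards, with $\dot\phi^{1/2}$ smooth. Put $f:=(2\dot\phi\cot\phi)^{1/2}$ and $g:=(2\dot\phi\tan\phi)^{1/2}$. Consider the PR plant
\[
\rd x_t=0,\qquad \rd r_t=-\tfrac12f^2r_t\rd t+f\rd\eta_t,\qquad B=0,\quad\wt B=0,\quad C=0 .
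\]
Taking $G=0$ and $F$ supported in $[1,2]$, we make the cost equal to the mean square of $F_1x_0+F_2r_1$, where $F_1\in\mR^{2\times n}$ is arbitrary and $F_2\in\mR^{2\times2}$ is nonsingular. Let
\[
\epsilon:=(1,i)^\rT,\qquad h:=F_1^\rT\epsilon,\qquad h_2:=F_2^\rT\epsilon,\qquad s:=ih^*Jh+ih_2^*Jh_2=ih^*Jh-2\det F_2 .
\]
We claim that the minimum cost satisfies
\begin{equation}\label{legendre}
\lim_{\delta\to0}V(P)=\sup_{|z|<1}\big(h^*Y_P(z)^{-1}h-zs\big).
\end{equation}

For any linear controller, (\ref{A2}) gives $\dot Y_t+Y_tA+A^\rT Y_t\mle0$. Since $A=\diag(0,-f^2I/2)$, this inequality and (\ref{YP}) imply that
\[
\Gamma_1^{11}+izJ\mge Y_1(z)^{-1}\mge\diag(Y_P(z)^{-1},0).
\]
At the vector $(h,h_2)$, the form on the left equals the cost plus $zs$. Hence, $V(P)$ is at least the right-hand side of (\ref{legendre}).

Conversely, take the one-mode controller with $a=-g^2I/2$, $c=-b=gI$, $e=0$ and $\wt b=0$. Direct differentiation shows that $\xi_t\cos\phi_t+r_t\sin\phi_t$ is constant in time. The second moments of $\xi_t$ are bounded uniformly in $\delta$, so that $r_1\to\xi_0$ in mean square as $\delta\to0$. With the initialization (\ref{init}), the cost tends to
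\[
q^*Pq+\Tr(F_2LL^\rT F_2^\rT),\qquad q:=(h,v),\quad v:=\tau^\rT h_2 ,
\]
where $v$ can be any complex vector. The constraint in (\ref{init}) fixes the imaginary part of the positive semi-definite matrix $F_2L\Omega_1L^\rT F_2^\rT$ of order two. Its least possible trace is then $|s-iq^*Jq|$. The infimum of the limiting cost is therefore
\[
\inf_v\max_{|z|\leqslant1}\big(q^*(P+izJ)q-zs\big)=\max_{|z|\leqslant1}\Big(\inf_vq^*(P+izJ)q-zs\Big),
\]
by the minimax theorem. The inner infimum equals $h^*Y_P(z)^{-1}h$ for $|z|<1$. It is finite, concave and upper semicontinuous on $[-1,1]$, and hence continuous. This proves (\ref{legendre}).

The vector $h\in\mC^n$ is arbitrary, and $s$ takes all real values but one. Since a concave function is recovered from its Legendre transform, the assumed ordering of the costs gives $h^*Y_P(z)^{-1}h\leqslant h^*Y_{P'}(z)^{-1}h$, which completes (\ref{order}). The last claim holds because $(P_{11},Y_P)$ and $\mu$ determine each other.
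\end{proof}

\section{Concluding remarks}\label{sec:conc}

We have obtained an information state for the finite-horizon CQLQG problem with a PR plant, a zero-mean Gaussian initial state and controllers of unrestricted order. It is sufficient and minimal, and the performance attainable by coherent feedback is described by the Lyapunov and Riccati inequalities (\ref{A1}), (\ref{A2}). The passage from the closed-loop covariance matrix to the spectral measure makes these inequalities convex while keeping them local in time.

The same parameterization locates the difficulty of the fixed-order problem. A linear controller of order $\nu$ generates a measure whose atoms have total rank at most $n+\nu$, and this constraint is not convex. Theorem~\ref{th:elim} remains valid in that setting, but Theorem~\ref{th:V} gives only a lower bound. Also, the minimizer in Theorem~\ref{th:V}(b) is approached by finite-order controllers and is not claimed to be realized by one of them. The form of the optimal gain $\kappa_t(\lambda)$, and an analogous information state for risk-sensitive and $\mathcal H_\infty$ criteria, are left for further study.

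\appendix

\section{Proof of Lemma~\ref{lem:elim}}\label{app:elim}

\subsection{Separation}

Since $H_{33}(1)\mge0$, the set of Hermitian matrices which dominate $\Psi(1,g)$ for some real $g$ is convex. Suppose it contains no negative definite matrix. Separating it from the open cone of such matrices, we obtain a nonzero Hermitian $Q\mge0$ with
\begin{equation}\label{sep}
\Tr(Q\Psi(1,g))\geqslant0\qquad\mbox{for all real }g .
\end{equation}

\subsection{Decomposition of the multiplier}

Write $\Re Q_{22}=RR^\rT$, where $R$ is real and of full column rank (and empty if $Q_{22}=0$). The relations $\Re Q_{22}\pm i\,\Im Q_{22}\mge0$ imply that $i\,\Im Q_{22}=RZR^\rT$ for a Hermitian contraction $Z$. Let $\epsilon_j$ be an orthonormal eigenbasis of $Z$, with eigenvalues $z_j\in[-1,1]$. Since $\Re Q\mge0$, there is a real matrix $K$ such that $\Re Q_{12}=KR^\rT$ and $\Re Q_{11}-KK^\rT\mge0$.

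Consider the vectors $(K\epsilon_j,R\epsilon_j)$, together with nonzero vectors of the form $(u,0)$ from a factorization of $\Re Q_{11}-KK^\rT$. To the latter we assign $z_j=0$. This gives a nonempty finite family of nonzero vectors $q_j=(u_j,v_j)$, in which the nonzero $v_j$ are linearly independent, and
\[
\Re Q=\sum_jq_jq_j^*,\qquad i\,\Im Q_{22}=\sum_jz_jv_jv_j^* .
\]
By the assumption on $H''$, only the $(2,2)$ block of $\Psi(z,g)$ depends on $z$. Hence, for all complex $g$,
\[
f(g):=\sum_jq_j^*\Psi(z_j,g)q_j
=\Tr\big(\Re Q\,\Psi(0,g)\big)+\Tr\big(i\,\Im Q\,(\Psi(1,g)-\Psi(0,g))\big).
\]
For real $g$, the right-hand side is the trace in (\ref{sep}). Since $\overline{\Psi(z,g)}=\Psi(-z,\overline g)$, it also shows that $f(\overline g)=f(g)$. The function $f$ is convex, because $H_{33}(z)\mge0$ on $[-1,1]$. Therefore, $f(g)\geqslant f(\Re g)\geqslant0$ for all complex $g$.

On the other hand, the $j$th term of $f(g)$ is the form of $H(z_j)$ at $(u_j,v_j,g^*v_j)$. It is negative if $v_j=0$, since $H_{11}\prec0$. The other vectors $g^*v_j$ can be prescribed independently of one another, so that, by the hypothesis, all the terms can be made negative at once. This contradiction shows that $\Psi(1,g)\prec0$ for some real $g$.

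\subsection{Continuity and the noise matrix}

A matrix $g$ with $\Psi(1,g)\prec0$ at a given time has the same property at nearby times, and the set of such matrices is convex. A partition of unity on $[0,T]$ thus gives a continuous choice of $g$. The blocks $W_{11}$ and $W_{12}$ of $W:=-\Psi(1,g)\succ0$ are real. For a small constant $\gamma>0$, the matrix
\[
N:=W_{22}-W_{21}W_{11}^{-1}W_{12}-\gamma I
\]
is positive definite on $[0,T]$, and $W-\diag(0,N)$ is real and positive definite. It remains to take $L$ from (\ref{factor}). \qed

\section{Proof of Theorem~\ref{th:suf}}\label{app:suf}

We say that (\ref{A1}), (\ref{A2}) hold \emph{with a margin} if, for some $\gamma>0$ independent of $t$ and $z$, all four inequalities remain valid after $\gamma I$ is added to their smaller sides. The path $M$ will be modified several times, with the same notation kept for the result. Each modification changes $\Gamma$ and $Y(z)$ arbitrarily little in $L^1[0,T]$, uniformly over $|z|\leqslant1-\varepsilon$. The parameters of each step are chosen after those of the preceding steps.

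\subsection{Creating a margin}\label{app:margin}

Let $P_t^\circ$ be the solution of
\[
\dot P_t^\circ=AP_t^\circ+P_t^\circ A^\rT+BB^\rT+\wt B\wt B^\rT+EE^\rT+I,\qquad P_0^\circ=P_{11}+I .
\]
By (\ref{PRplant}), the matrix $P_t^\circ+iJ$ solves a Lyapunov equation with a positive definite source and initial value, and is therefore positive definite. Put $M_t^\circ:=M(P_t^\circ,0)$. The implication (a)$\Rightarrow$(b) of Theorem~\ref{th:elim}, with $\nu=0$, shows that this path satisfies the differential inequalities with a margin. So do its initial values, since $Y_0^\circ(z)=(P_{11}+I+izJ)^{-1}$ and $Y_P(z)\mge(P_{11}+I/2+izJ)^{-1}$. By convexity, we may replace $M$ with $\theta M+(1-\theta)M^\circ$, where $\theta<1$ is close to $1$, and assume that $M$ has a margin.

Next, replace $M_t$ with the image of $M_t/\theta$ under the map $\lambda\mapsto\theta\lambda$. This preserves (\ref{moments}), confines the support to $[-\theta,\theta]$ and acts as
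\[
\Gamma\mapsto\Gamma/\theta,\qquad Y(z)\mapsto\theta Y(\theta z),\qquad\beta(z)\mapsto\theta\beta(\theta z).
\]
Divide (\ref{A1}) by $\theta$, multiply (\ref{A2}) at the point $\theta z$ by $\theta$, and use $\Omega_{\theta z}/\theta\mge\Omega_z$. It follows that the new path satisfies
\begin{equation}\label{heated}
\begin{aligned}
\dot\Gamma_t^{11}&\mge\cL_t,&\quad\Gamma_0^{11}&\mge P_{11}/\theta,\\
\dot Y_t(z)+\cR_t(z)&\mle\theta C^\rT\Omega_{\theta z}^{-1}C,&\quad Y_0(z)&\mle Y_{P/\theta}(z)
\end{aligned}
\end{equation}
with a margin on the \emph{closed} interval $|z|\leqslant1$. On this interval, $\Omega_{\theta z}^{-1}$ and $Y_t(z)$ are uniformly bounded, and $\|\beta_t(z)\|^2\leqslant{\rm const}\,(1+\Tr\,\Gamma_t)$. Note also that $\theta\Omega_{\theta z}^{-1}\mle\Omega_z^{-1}$ for $|z|<1$.

\subsection{Smoothing in time}

Let $\pi$ be a smooth probability density with compact support in $(0,1)$. For a small $\delta>0$, put $\alpha:=1-\delta/T$ and replace $M_t$ with
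\[
\int_0^T\varphi_t(s)M_s\rd s,\qquad \varphi_t(s):=\frac1\delta\pi\Big(\frac{s-\alpha t}\delta\Big).
\]
This path lies in $\mM$ and is $C^1$ on $[0,T]$ in the total variation norm. Integrate the differential inequalities in (\ref{heated}) against $\varphi_t$, and apply Jensen's inequality to the two quadratic terms of (\ref{R}). The result is the same pair of inequalities for the new path, except for a factor $1/\alpha$ in front of the derivatives and for the coefficients being evaluated at times $s$ with $|s-t|\leqslant\delta$. By Lipschitz continuity, both discrepancies are bounded in norm by
\[
{\rm const}\cdot\delta\int_0^T\varphi_t(s)(1+\Tr\,\Gamma_s)\rd s
\leqslant{\rm const}\int_{\alpha t}^{\alpha t+\delta}(1+\Tr\,\Gamma_s)\rd s .
\]
Since $\Gamma$ is integrable, this tends to zero with $\delta$, uniformly in $t$ and $z$.

The new value of $\Gamma_0^{11}$ tends to the old one by continuity. For the other initial condition, use the weak form of (\ref{heated}) with the test function $\varphi(s):=\int_s^T\varphi_0$. Since $\cR_s(z)$ is uniformly bounded below, the new value of $Y_0(z)$ obeys its previous upper bound up to $O(\delta)I$. Hence, for small $\delta$, the new path satisfies (\ref{heated}) pointwise and with a margin.

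\subsection{Finitely many atoms}

Choose nodes $\pm\lambda_1,\ldots,\pm\lambda_r$, with $0<\lambda_1<\ldots<\lambda_r=\theta$. Distribute the mass at each $\lambda\in[-\theta,\theta]$ between the two neighbouring nodes with the weights of linear interpolation. This preserves the total mass and (\ref{moments}). The kernel $\lambda^2/(1+z\lambda)$ is uniformly continuous for $|\lambda|\leqslant\theta$, $|z|\leqslant1$, and $M_t$, $\dot M_t$ are bounded in total variation. Therefore, $\Phi_t(z)$ and $\dot\Phi_t(z)$ change uniformly little if the mesh is fine. Then add the same small positive multiple of $I$ at every node, which also preserves (\ref{moments}).

The resulting path still satisfies (\ref{heated}) with a margin. It has atoms $N_j(t)\succ0$ at $\lambda_j$ and $\overline{N_j(t)}$ at $-\lambda_j$, which are $C^1$ functions of time.

\subsection{Gaussian realization}

Using (\ref{factor}), write $2\lambda_jN_j=L_j\Omega_1L_j^\rT$ and put
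\[
\begin{bmatrix}\Lambda_1\\ \Lambda_2\end{bmatrix}:=[L_1\ \ldots\ L_r],\qquad
P^\flat:=\diag(I/\lambda_1,\ldots,I/\lambda_r),
\]
where $\Lambda_1$ has $n$ rows and each diagonal block of $P^\flat$ is of order $2(n+p)$. Let $\cX^\flat$ be canonical variables in the zero-mean Gaussian state with covariance matrix $P^\flat$. By (\ref{gauss}), the operator $\cD$ acts on the $j$th block with eigenvalues $\pm\lambda_j$ and spectral projections $\Omega_{\pm1}/2$. Hence, $M_t$ is the measure of the vector $(\Lambda_1\cX^\flat,\Lambda_2\cX^\flat)$, and (\ref{moments}) becomes
\[
\Lambda_1J\Lambda_1^\rT=J,\qquad\Lambda_1J\Lambda_2^\rT=0 .
\]
At time $0$, complete $\Lambda_1$ by a block of rows $K$ to a symplectic matrix $\sigma$, and let $K$ evolve according to $\dot K=KJ\dot\Lambda_1^\rT J\Lambda_1$. This equation preserves $KJ\Lambda_1^\rT=0$ and $KJK^\rT=J$, so that $\sigma_t$ is a $C^1$ path of symplectic matrices. Since $\sigma^{-1}=-J\sigma^\rT J$, we have $\Lambda_2\sigma_t^{-1}=[0\ \ c_t]$ for a continuous matrix $c_t$. Thus,
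\[
M_t=M(P_t,c_t),\qquad P_t:=\sigma_tP^\flat\sigma_t^\rT,
\]
and $P_t+iJ\succ0$ because $\lambda_j<1$. In view of (\ref{heated}), Theorem~\ref{th:elim} provides a linear controller of order $\nu=2r(n+p)-n$ which satisfies (\ref{super}).

\subsection{Initialization}

Apply Lemma~\ref{lem:elim} to
\[
\Psi(z,\tau):=\diag(I,\tau)(P/\theta+izJ)\diag(I,\tau)^*-(P_0+izJ).
\]
Here, the first block row of $H''$ is zero, $H_{11}=P_{11}/\theta-\Gamma_0^{11}\prec0$ and $H_{33}(1)=P_{22}/\theta+iJ\mge0$. For $q=(u,v)\ne0$, the infimum over $k$ of the form of $H(z)$ at $(u,v,k)$ is
\[
u^*Y_{P/\theta}(z)^{-1}u-q^*(P_0+izJ)q .
\]
This is negative if $u=0$. Otherwise, it is at most $u^*(Y_{P/\theta}(z)^{-1}-Y_0(z)^{-1})u$, which is negative by the margin in (\ref{heated}). The lemma gives real $\tau$ and $L$ for which (\ref{realneg}) is real and negative definite. The first of these properties is the constraint in (\ref{init}). The second, combined with $P\mle P/\theta$, shows that the covariance matrix of $(x_0,\xi_0)$ is at most $P_0$.

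By (\ref{lyap}) and (\ref{super}), the closed-loop covariance matrix is then at most $P_t$ on the whole of $[0,T]$. Hence, $\Gamma_t^{\rm lin}\mle\Gamma_t$ and, by (\ref{YP}), $Y_t^{\rm lin}(z)\mge Y_t(z)$ for the modified path. Since this path is arbitrarily close to the original one in the sense stated above, and $\Tr(\cdot)_+$ is monotone, the theorem follows. \qed

\end{document}
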